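\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\,{\rm d}}
\allowdisplaybreaks

\begin{document}

\title{Replace-by-Fee in a Large Priority Queue with Bulk Service:\\ A One-Block Bound on the Loss of Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queueing models of blockchain fees let each user bid once, whereas actual users watch the mempool and raise their fees while they wait. This paper studies that game for a continuum of users with heterogeneous linear delay costs, common information about demand, and free upward revision of bids. Demand is bounded but need not be stationary. Block times are exogenous, with finite variance and conditional mean at most $\mu$. We prove that an equilibrium exists, and that in every equilibrium the expected total delay cost exceeds the minimum by at most the cost of delaying each user by $\mu$, that is, by one block. The bound is sharp: with memoryless block times the price of anarchy is exactly 2. On a finite event tree, the bound also holds asymptotically in large Poisson markets whose mempool is seen through coarse, noisy quotes. The same estimate controls fees. The expected next-block fee is bracketed, up to an explicit mean error, by marginal congestion costs that do not depend on the equilibrium. If delay costs are independent of arrival times and have a positive Lipschitz density on an interval starting at zero, revenue per user differs from the known one-shot formula by an amount bounded uniformly in the load.

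\vspace{3mm}
\noindent
{\sc Keywords:} Queueing; Blockchain; Transaction fees; Replace-by-Fee; Price of anarchy
\end{abstract}

\section{Introduction}\label{sec:intro}

A public blockchain sells a fixed amount of space in each block, and Bitcoin does so by a pay-as-bid auction. Pending transactions wait in the mempool, and the next miner takes those with the highest fees. Nobody manages this queue. Whether it serves urgent users first, and how much it pays to miners, depends on how users bid.

The standard analysis treats the mempool as a priority queue in which each user bids once, without looking at it. \cite{huberman2021} show that less patient users then bid more, so that the total delay cost is minimized, and they compute the fees. \cite{seo2026} extend the fee formula to general block generation times and use it to estimate delay costs. In practice, users do look at the mempool, and they raise their fees through Replace-by-Fee or Child-Pays-for-Parent. Seo and Kim name the absence of these tools as a limitation of their model. The omission matters because a fee can be raised but not lowered. A user who has been outbid is left with a commitment, which may lead her to keep bidding against a more urgent newcomer. Her old bid may also block the queue after the congestion has passed. The state of the game is the joint distribution of delay costs and standing bids, and it is not evident that any conclusion of the one-shot theory survives.

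We show that the conclusions on delay and revenue survive up to an error of one block. Our model has a continuum of users with linear delay costs and common information, who may raise their bids at any time at no charge. Demand is bounded, and it may be random and non-stationary. Block times are exogenous and may be dependent. After proving that an equilibrium exists, we obtain the main result, Proposition~\ref{prop:main}: the expected delay cost of \emph{every} equilibrium is at most the optimum plus the cost of one mean block time per user. The bound does not depend on the load or on the length of the backlog. For memoryless block times it is sharp, and the worst ratio of equilibrium to optimal delay cost is exactly 2. We then derive from it bounds on miners' revenue and on the path of fees that hold in all equilibria. Some error is unavoidable. With steady demand, memoryless blocks and a continuous cost distribution, no equilibrium is exactly efficient once users can revise often enough. We first review the related literature.

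\noindent
{\bf Queueing approach.} Bulk service queues go back to \cite{bailey1954}, and \cite{kasahara2019} apply them to Bitcoin with exogenous fee classes. The sale of priority in a queue was introduced by \cite{kleinrock1967} and studied in equilibrium by \cite{lui1985} and \cite{hassin1995}. In these models a customer's payment is fixed on arrival.

\noindent
{\bf Transaction fees.} \cite{aronoff2026} estimate a fee equation on mempool data. They treat the market as a Vickrey--Clarke--Groves (VCG) mechanism and find that fee bumping has large effects, but bumping enters only as a regression control. \cite{babaioff2025} prove that EIP-1559, given some extra blocks and room to vary block sizes, schedules patient bidders nearly optimally. Their analysis takes bids as given, and they leave the strategic behavior of patient bidders open. Our guarantee has a similar form, but it concerns the pay-as-bid rule and holds in equilibrium.

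\noindent
{\bf Game theoretic approach.} Efficient dynamic allocation can be implemented by mechanisms designed for the purpose, such as those of \cite{bergemann2010} and \cite{said2012}. Their marginal contribution prices are our benchmark for fees. Our method of summing deviation inequalities and cancelling prices against revenue comes from the price of anarchy literature; see \cite{syrgkanis2013} and \cite{hartline2014}. The new step is a deviation that never leaves a user with a stale bid. We also use the virtual values of \cite{myerson1981}, and the idea that noise makes individuals negligible \citep{levine1995,feldman2016}.

The closest model is that of \cite{kamada2025}, in which a continuum of users observes congestion before bidding. Their users are identical and cannot modify their bids, so the question of who should be served first does not arise. We know of no earlier equilibrium guarantee for the fee market with heterogeneous users who both observe the mempool and revise their bids.

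Section~\ref{sec:model} describes the game. Section~\ref{sec:analysis} proves existence, the one-block bound, its sharpness, and its extension to finite markets. Section~\ref{sec:fees} turns to fees. Section~\ref{sec:scenario} applies the results to steady demand and to a surge, and shows that the bound fails without bid revision. Section~\ref{sec:conclusion} concludes.

\section{The Model}\label{sec:model}

Time is divided into slots $t=1,2,\ldots$, which may be thought of as seconds. In each slot, first new users arrive and public news is released. Next, pending users place or raise their bids. Finally, a block may be generated. Let $\cF_t$ be the public information when the bids of slot $t$ are placed. It includes the arrivals up to slot $t$ and the blocks up to slot $t-1$, and it is generated by a countable partition. A \emph{node} is a slot together with a cell of positive probability. The nodes form a tree.

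Block $n$ is generated in slot $T_n$. We set $T_0=0$, $B_n=T_n-T_{n-1}\geq1$ and $\cG_n=\cF_{T_n+1}$. The joint law of arrivals, news and blocks does not depend on the bids, and
\begin{equation}\label{eq:blocks}
\E[B_{n+1}\mid\cG_n]\leq\mu,\qquad \E[B_{n+1}^2]<\infty,\qquad n\geq0.
\end{equation}
Block times are \emph{memoryless} if, given $\cF_t$, slot $t$ always has a block with probability $h=1/\mu\in(0,1)$.

A Bitcoin block holds about three thousand transactions. We therefore model users as a continuum and let a block hold a mass $K$. The delay costs of the users who arrive at node $u$ are described by a finite measure $\nu_u$ on $(0,\bar c]$. Nobody arrives after slot $T_H$ and the total mass is at most $M$, where $H$ and $M$ are arbitrary constants. A user with delay cost $c$ stays until she is confirmed and bears the cost $b+cW$. Here $b$ is her bid at confirmation, and $W$ counts the slots from arrival to confirmation, both included.

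A \emph{plan} for a user arriving at $u$ assigns a nonnegative bid to $u$ and to each later node, and it is nondecreasing along every path. A \emph{profile} specifies for each $u$ a measure on pairs of costs and plans with marginal $\nu_u$. It determines recursively the measure $m_t$ of pending bids and the \emph{clearing price}
$$
p_t=\sup\{b\geq0: m_t([b,\infty))\geq K\},\qquad \sup\emptyset=0 .
$$
A block in slot $t$ confirms the bids above $p_t$ and none below. A bid equal to $p_t$ is confirmed with probability $\min\{1,(K-m_t((p_t,\infty)))/m_t(\{p_t\})\}$, taken to be 1 if the denominator vanishes. A profile is an \emph{equilibrium} if almost every user's plan minimizes her expected cost, given her arrival node and the process $(m_t)$. Since $m_t$ is a function of the node, plans can respond to the whole history of the mempool.

Write $P_n=p_{T_n}$. This is the lowest fee in block $n$ if the block is full, and zero otherwise. Every profile has three properties.
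\begin{itemize}
\item[(P1)] The price $p_t$ is nondecreasing on $T_{n-1}<t\leq T_n$, because between blocks no bid falls and nobody leaves.
\item[(P2)] Block $n$ collects at least $KP_n$ in fees.
\item[(P3)] Each block is filled as far as possible. Hence, with $N=H+\lceil M/K\rceil$, the mempool is empty after block $N-1$, and any plan is confirmed by slot $T_N$.
\end{itemize}
Let $D$ be the expected total delay cost in an equilibrium and $R$ the expected total fee. Both are finite, since a user can always bid zero. We also put
$$
C=\sum_u\bbP(u)\int c\,\nu_u({\rm d}c),\qquad \Delta=R-K\,\E\sum_nP_n\geq0 .
$$
Thus $\mu C$ is the cost of delaying every user by $\mu$, and $\Delta$ is the amount paid above clearing prices.

As a benchmark, consider the \emph{priority schedule} with capacities $k=(k_n)$. It gives block $n$ to the pending users with the highest delay costs, up to mass $k_n$, and breaks ties by independent uniform labels. Let $A_n(c)$ be the mass with cost above $c$ that arrives in slots $T_{n-1}+1,\ldots,T_n$. The mass with cost above $c$ left after block $n$ satisfies
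\begin{equation}\label{eq:lindley}
x_n^k(c)=\big(x_{n-1}^k(c)+A_n(c)-k_n\big)^+,\qquad x^k_0(c)=0 .
\end{equation}
The expected total waiting time of these users and the delay cost of the schedule are
\begin{equation}\label{eq:cost}
X^k(c)=\underline X(c)+\E\sum_n x_n^k(c)B_{n+1},\qquad D(k)=\int_0^{\bar c}X^k(c)\rd c,
\end{equation}
where $\underline X(c)$ accounts for the wait until the first block after arrival. We write $X^*$ and $D^*$ when $k_n=K$ for all $n$. By induction, any way of confirming at most $K$ per block leaves at least $x_n^K(c)$ after block $n$. So $D^*$ is the least possible delay cost, even with knowledge of the future. If $X(c)$ denotes the equilibrium counterpart of $X^*(c)$, then
\begin{equation}\label{eq:dominate}
X\geq X^*,\qquad X(0)=X^*(0),\qquad D-D^*=\int_0^{\bar c}\big(X(c)-X^*(c)\big)\rd c,
\end{equation}
where the middle relation follows from (P3).

\section{Equilibrium Analysis}\label{sec:analysis}

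\subsection{Existence of Equilibrium}

Payoffs are discontinuous at ties, and users with standing bids may escalate against one another. We deal with ties by passing to a market with posted prices, and with escalation by a price cap that grows along the tree. The use of distributions of strategies follows \cite{mascolell1984}.

\begin{prop}\label{prop:exist}
The game of Section~\ref{sec:model} has an equilibrium.
\end{prop}

\begin{proof}
Call a node \emph{open} if a block has positive conditional probability there, and \emph{late} if it comes after block $N-1$. In the auxiliary market each open node $v$ has a price $q_v$, and a user either takes a seat there ($a_v=1$) or declines ($a_v=0$). She is confirmed by the first block that finds her seated. She pays the largest price at which she has taken a seat up to then. At late open nodes we fix $q_v=0$ and $a_v=1$. At any other open node in slot $t$ we require $q_v\in[0,\beta_t]$, where
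$$
\beta_t=\sum_{s=1}^t\Big(1+\bar c\,\E\big[(T_N-s+1)^+\mid\cF_s\big]\Big).
$$
Since $\{s\leq T_N\}\in\cF_s$, we have $\E[\beta_{T_N}]\leq\E[T_N+\bar cT_N^2]<\infty$.

Give the seat plans $a$ and the price systems $q$ their compact product topologies. Let $J_u(c,a,q)$ be the expected cost of a user arriving at $u$. On each path, the realized cost depends continuously on $c$ and on finitely many coordinates, and it is at most $\bar cT_N+\beta_{T_N}$. Hence $J_u$ is continuous by dominated convergence. Let $\sigma_u$ range over the weakly compact convex set of measures on pairs $(c,a)$, $c\in[0,\bar c]$, with marginal $\nu_u$. Let $Z_v(\sigma)$ be the mass that reaches $v$ unconfirmed and takes a seat there. It is a finite sum of measures of sets that are both open and closed, so it is continuous.

Map $(\sigma,q)$ to the set of $(\sigma',q')$ such that each $\sigma'_u$ minimizes $\int J_u(c,a,q)\rd\sigma'_u$ and each $q'_v$ maximizes $q'_v(Z_v(\sigma)-K)$ over its range. A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point \citep{glicksberg1952}. These conditions hold here. At a fixed point $(\sigma,q)$, almost every user has an optimal seat plan, because minimizers of $J_u$ can be selected measurably in $c$.

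We check that seats clear at each open node $v$ that is not late. If $Z_v>K$, then $q_v=\beta_t$, and a user seated at $v$ pays at least $\beta_t$. Declining all seats from $v$ until the late nodes would cost her at most $\beta_{t-1}+\bar c\,\E[T_N-t+1\mid v]<\beta_t$ from $v$ on. So $Z_v=0$, a contradiction. Therefore $Z_v\leq K$, with equality if $q_v>0$.

Now let each user bid the largest price at which she has taken a seat so far, or zero if there is none. For almost every user pending at an open node $v$, her bid is at least $q_v$ if and only if $a_v=1$. Indeed, if her bid were at least $q_v$ while $a_v=0$, taking the seat would never raise her payment and would shorten her wait with positive probability. So the bids of at least $q_v$ have mass $Z_v$. This mass is $K$, or else $q_v=0$ and it is the whole mempool. By induction on $t$, the blocks up to $N-1$ confirm exactly the seated users, up to null sets, and by (P3) the mempool is then empty. It follows that $p_t\geq q_v$ at every open node $v$ in slot $t$, and that almost every user has the same cost in both markets.

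Finally, take any plan $b'$ and set $a'_v=\one\{b'_v\geq q_v\}$. Confirmation under $b'$ requires a bid of at least $p_t\geq q_v$. Thus $a'$ is confirmed no later than $b'$ and pays no more. Since $a'$ does not improve on an optimal seat plan, $b'$ is not a profitable deviation.
\end{proof}

\subsection{Expected Delay Cost}

The first welfare theorem does not apply to this market, because a user pays the highest price she has ever met and not the price of her block. Imitating the priority schedule directly exposes her to this risk, since that schedule displaces her whenever enough urgent users arrive. However, a user who promises herself a place in the next block, and follows the price until that block comes, pays essentially its clearing price.

A \emph{reservation schedule} assigns to each user, measurably, a finite $(\cF_t)$-stopping time $s$ no earlier than her arrival. It serves her in the first block generated in or after slot $s$.

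\begin{lem}\label{lem:reserve}
Suppose that a reservation schedule has delay cost $D^\circ$ and serves a mass $r_n$ in block $n$. Then every equilibrium satisfies
$$
D+R\leq D^\circ+\E\sum_n r_nP_n .
$$
In particular, $D+\Delta\leq D^\circ$ if $r_n\leq K$ for all $n$.
\end{lem}

\begin{proof}
Fix $\varepsilon>0$ and a user with reservation time $s$, and let $n$ be her block in the schedule. Let her bid zero before $s$, bid $p_t+\varepsilon$ for $s\leq t\leq T_n$, and keep her bid afterwards. By (P1) this is a plan. It is confirmed by block $n$ and pays at most $P_n+\varepsilon$. Her equilibrium cost is therefore at most her expected delay cost in the schedule plus the expectation of $P_n+\varepsilon$. Integrate over users and let $\varepsilon\to0$.
\end{proof}

\begin{prop}\label{prop:main}
Every equilibrium satisfies
$$
0\leq D-D^*\leq\mu C-\Delta\leq\mu C .
$$
If block times are memoryless, then $D\leq2D^*$. If users always know when bidding whether the current slot has a block, then $D=D^*$ and $\Delta=0$.
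\end{prop}

\begin{proof}
Let the capacities $k_n$ be $\cG_n$-measurable, bounded, and bounded away from zero. If the priority schedule with these capacities serves a user in block $n$, give her the reservation time $T_n+1$. This is a stopping time. She is now served in block $n+1$, which receives a mass of at most $k_n$. By \eqref{eq:blocks}, her expected wait grows by at most $\mu$. Lemma~\ref{lem:reserve} gives
\begin{equation}\label{eq:key}
D+R\leq D(k)+\mu C+\E\sum_{n\geq1}k_nP_{n+1}.
\end{equation}
Taking $k_n=K$ yields $D+\Delta\leq D^*+\mu C$, and $D\geq D^*$ by \eqref{eq:dominate}.

With memoryless block times, each user waits $\mu$ on average for her first block, so $\mu C\leq D^*$. If blocks are foreseen, each $T_n$ is a stopping time. The priority schedule is then itself a reservation schedule, and Lemma~\ref{lem:reserve} gives $D+\Delta\leq D^*$.
\end{proof}

The inequality $\Delta\leq\mu C$ says that the auction charges nearly uniform prices within a block, however high the prices are. Payments above clearing prices can be read from the chain. Their mean, divided by $\mu$, is thus a lower bound on $C$ that needs no model of demand.

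The next result shows that a full block can be lost. Patient users bid high because they fear a long congestion. When the congestion is called off, their bids stand in the way of urgent users.

\begin{prop}\label{prop:tight}
Fix memoryless block times with any $h\in(0,1)$. Over all demand processes allowed in Section~\ref{sec:model} and all equilibria, the supremum of $D/D^*$ is $2$ and the supremum of $(D-D^*)/(\mu C)$ is $1$.
\end{prop}

\begin{proof}
Scale masses so that $K=1$, and fix positive integers $m$ and $L$. A mass $3/2$ with cost 1 arrives in slot 1. A further unit mass with cost 1 arrives in the slot after each of the blocks $1,\ldots,m+L-1$. This flow is cancelled if one of the first $m$ slots has no block. If slot $j\leq m$ is the first such slot, a mass $1/2$ with cost $\gamma_j$ arrives in slot $j+1$, and nobody arrives later. The mempool is emptied by block $j+1$ in that case and by block $m+L+1$ otherwise. Call this the final block.

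Let $\tau_t$ be the expected number of slots from $t$ through the final block, given $\cF_t$. Let $y_j$ be the value of $\tau_j$ when the first $j-1$ slots all had blocks. Then
$$
y_{m+1}=\mu(L+1),\qquad y_j=1+hy_{j+1}+2\mu(1-h),\quad j\leq m .
$$
The solution is $y_j=y+\alpha h^{1-j}$, where $y=2\mu+1/(1-h)$ and $\alpha=h^m(\mu(L+1)-y)$. Choose $L$ so large that $\alpha\geq y$, and set $\gamma_j=(y_j-\mu)/\mu>1$.

Consider the following profile. In the first slot $t$ of each block interval except the final one, a unit mass of the new users with cost 1 bids $\tau_t-\mu$ and never revises. All other users bid zero. The clearing price equals this positive bid throughout the interval, and it is zero in the final interval. Before the final interval, each pending user's cost $c$ satisfies
\begin{equation}\label{eq:wall}
p_t\geq c\,(\tau_t-\mu).
\end{equation}
Indeed, without a cancellation we have $c=1$ and equality holds, since $\tau_t$ has not changed during the interval. After a cancellation in slot $j$ we have $\tau_t=2\mu$, $p_t=\gamma_j\mu$ and $c\leq\gamma_j$.

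A plan can be confirmed before the final block only if it meets the price in an earlier interval. From the first slot $t$ in which it does so, its expected cost is at least $p_t+c\mu$. By \eqref{eq:wall} this is at least $c\tau_t$, the cost of bidding zero from $t$ on. So bidding zero is optimal for everyone. The positive bidders have cost exactly $\tau_t$ at arrival, and the profile is an equilibrium.

If the users with costs $\gamma_j$ were served in their first block, their expected delay cost would be
$$
Z=\sum_{j=1}^m h^{j-1}(1-h)\frac{\gamma_j\mu}{2}\geq\frac{(1-h)\,m\alpha}{2}.
$$
They are served in their second block, so $D\geq2Z$. In the priority schedule, users with cost 1 have mass at most $3/2$ until the final block, so $D^*\leq Z+\frac32y_1\leq Z+3\alpha$. Letting $m\to\infty$ and using Proposition~\ref{prop:main}, we get $D/D^*\to2$. The second claim follows because $\mu C\leq D^*$.
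\end{proof}

\subsection{Large Finite Markets}

With finitely many users, a deviation can be noticed and can change the bids of others. We now show that the bound persists for large $K$ when one transaction has little influence on what users see.

Fix a model as in Section~\ref{sec:model} with capacity 1 and with finitely many nodes up to slot $T_N$, so that $T_N\leq\bar T$ for a constant $\bar T$. Let $D^*$ and $C$ refer to this model. In \emph{market $K$}, the users arriving at $u$ form a Poisson process with intensity $K\nu_u$. Bids are multiples of a tick $\delta_K\to0$. A block takes the $K$ highest bids, with ties broken by independent uniform labels. Block $N$ takes all that remain and ends the game.

Users observe the node, their own cost and status, and past \emph{quotes}. A quote is drawn after the bids of each slot, from a finite set that does not depend on $K$. Its law may depend on the public history and on the pending bids. We assume that adding one bid changes this law by at most $\varepsilon_K\to0$ in total variation. An example is any rounded statistic of a sample that contains each pending bid independently with probability $\varepsilon_K$.

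Plans may now depend on quotes. An equilibrium assigns a lottery over plans to each arrival node and cost, and almost every such lottery must be optimal for a user added to the market. Equilibria exist. A raise of more than $\bar c\bar T$ is no better than never raising again, so finitely many plans suffice. Costs are continuous in the intensities of these plans, and Kakutani's theorem applies.

\begin{prop}\label{prop:finite}
Let $D_K$ be the delay cost of any equilibrium of market $K$, and let $D_K^*$ be the least possible delay cost in that market. Then
$$
\limsup_{K\to\infty}\frac{D_K-D_K^*}{K}\leq\mu C .
$$
\end{prop}

\begin{proof}
Attach plans and labels to the Poisson points as independent marks. For a node and a sequence of earlier quotes, define the \emph{frozen} mempool by showing these quotes to the users regardless of their bids. The actual mempool is the frozen one for the realized node and quotes.

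Adding a user with any plan to a frozen system adds at most one pending transaction in each slot and removes none. This follows by induction, since deleting the top $K$ elements of two ordered sets preserves that relation. There are two consequences. First, the quotes with and without an added user can be coupled to agree throughout with probability at least $1-\bar T\varepsilon_K$. Second, the number of frozen bids in any given set has variance at most $KM$. Here we use the Poincar\'e inequality: if adding a point changes a square integrable functional of a Poisson process by at most 1, its variance is at most the total intensity \citep[Chapter 18]{last2017}.

Fix $\theta\in(0,1/2)$. Let $\tilde p_t$ be the supremum of those $b\geq0$ for which the mean number of frozen bids in $[b,\infty)$ is at least $(1-\theta)K$, with $\sup\emptyset=0$. It is a function of the node and the earlier quotes, and it is nondecreasing between blocks. Let $G$ be the event that in every frozen mempool fewer than $K$ bids exceed $\tilde p_t$ and, if $\tilde p_t>0$, at least $(1-2\theta)K$ bids are at least $\tilde p_t$. The number of frozen mempools does not depend on $K$, so $\bbP(G)\to1$ by Chebyshev's inequality. With $S=\E[\one_G\sum_{n\leq N}\tilde p_{T_n}]$, the revenue $R_K$ satisfies
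\begin{equation}\label{eq:finite}
(1-2\theta)KS\leq R_K\leq KM\bar c\bar T .
\end{equation}
The upper bound holds because bidding zero costs at most $\bar c\bar T$.

Fix $\Lambda>0$, and consider an added user whom the continuum priority schedule serves in block $n\leq N-1$. Let her bid zero through slot $T_n$. Until block $n+1$ she then bids the smallest tick multiple above $\min\{\tilde p_t,\Lambda\}$, and afterwards she keeps her bid. Suppose that $G$ holds and the quotes agree. While she is pending, the other pending transactions are the same as without her. So she is confirmed by block $n+1$ unless $\tilde p_{T_{n+1}}>\Lambda$. Her cost is then at most the cost of waiting until block $n+1$ plus
$$
(1+\bar c\bar T/\Lambda)\,\tilde p_{T_{n+1}}+\delta_K .
$$
The remaining event has probability $o(1)$, and on it her cost is at most $\Lambda+\delta_K+\bar c\bar T$.

By the Mecke formula \citep[Chapter 4]{last2017}, $D_K+R_K$ is the equilibrium cost of an added user integrated against the arrival intensity. Hence
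$$
\frac{D_K+R_K}{K}\leq D^*+\mu C+(1+\bar c\bar T/\Lambda)S+o(1).
$$
Apply \eqref{eq:finite} and let $K\to\infty$, then $\theta\to0$ and $\Lambda\to\infty$. This gives $\limsup D_K/K\leq D^*+\mu C$. Lastly, the solution of \eqref{eq:lindley} is convex in the arrivals, so $D_K^*\geq KD^*$ by Jensen's inequality.
\end{proof}

\section{Transaction Fees}\label{sec:fees}

We return to the continuum. During a long backlog, fees can be far larger than the cost of waiting for one block. An error of one block then determines them quite precisely.

\subsection{Expected Revenue}

Suppose that $\nu_u=\lambda_uF$. The arriving mass $\lambda_u$ is arbitrary, but the cost distribution $F$ is fixed. Assume that it has a positive Lipschitz density $f$ on $[0,\bar c]$, and write $\bar F=1-F$. The virtual cost $\varphi(c)=c-\bar F(c)/f(c)$ is then Lipschitz, say with constant $\ell$.

Let $w_u^*(c)$ be the expected wait in the priority schedule of a user with cost $c$ who arrives at $u$, and put $W^*(c)=\sum_u\bbP(u)\lambda_uw_u^*(c)$. In \cite{huberman2021} and \cite{seo2026}, a user with cost $c$ bids $\int_0^c w(s)\rd s-cw(c)$, where $w(c)$ is the mean wait of such users under priority service. The revenue given by this one-shot formula is
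\begin{equation}\label{eq:oneshot}
R^*=\int_0^{\bar c}\Big(\int_0^cW^*(s)\rd s-cW^*(c)\Big)f(c)\rd c .
\end{equation}

\begin{prop}\label{prop:revenue}
Under these assumptions, every equilibrium satisfies
$$
R^*-R=\int_0^{\bar c}\varphi'(c)\big(X(c)-X^*(c)\big)\rd c,\qquad |R-R^*|\leq\ell\,(D-D^*)\leq\ell\mu C .
$$
If $\varphi$ is nondecreasing, then $R\leq R^*$.
\end{prop}

\begin{proof}
Let $V_u(c)$ be the infimum of the expected cost over all plans, for a user with cost $c$ arriving at $u$. By (P3), it is an infimum of affine functions of $c$ with slopes in $[0,\E[T_N\mid u]]$. So it is concave and Lipschitz, and $V_u(0)=0$. Wherever $V_u$ is differentiable, every optimal plan has expected wait $V_u'(c)$. Put $W(c)=\sum_u\bbP(u)\lambda_uV_u'(c)$. Then $X(c)=\int_c^{\bar c}W(s)f(s)\rd s$, and a user's expected fee is $V_u(c)-cV_u'(c)$. Fubini's theorem and integration by parts give
\begin{align}
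R&=\int_0^{\bar c}\Big(\int_0^cW(s)\rd s-cW(c)\Big)f(c)\rd c=-\int_0^{\bar c}\varphi(c)W(c)f(c)\rd c\nonumber\\
&=\frac{X(0)}{f(0)}-\int_0^{\bar c}\varphi'(c)X(c)\rd c .\label{eq:revenue}
\end{align}
The same computation turns \eqref{eq:oneshot} into \eqref{eq:revenue} with $X^*$ in place of $X$. Subtract, and apply \eqref{eq:dominate} and Proposition~\ref{prop:main}.
\end{proof}

For uniformly distributed costs, $R^*-R=2(D-D^*)$. In that case miners lose exactly twice what is wasted, and users as a group gain the difference.

\subsection{Fee Dynamics}

We next describe how fees move with the backlog, and we drop the assumptions on $\nu_u$. For a constant capacity $\kappa>0$, define
$$
\Theta_n^\kappa(c)=\sum_{j\geq n}B_{j+1}\one\{x_i^\kappa(c)>0\text{ for }n\leq i\leq j\},\qquad
\psi_n(\kappa)=\int_0^{\bar c}\E\big[\Theta_n^\kappa(c)\mid\cG_n\big]\rd c .
$$
Here $\Theta_n^\kappa(c)$ is the time from block $n$ until the priority schedule first clears all users with cost above $c$. Thus $\psi_n(\kappa)$ is the expected marginal saving in delay cost from extra space in block $n$, the dynamic VCG price. It is nonincreasing in $\kappa$, and it is computed from \eqref{eq:lindley} alone. We compare it with the equilibrium forecast of the next clearing price, $\hat P_{n+1}=\E[P_{n+1}\mid\cG_n]$.

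\begin{prop}\label{prop:price}
For every equilibrium and every $\eta\in(0,K)$,
$$
\E\sum_{n\geq1}\big(\psi_n(K+\eta)-\hat P_{n+1}\big)^+\leq\frac{\mu C}{\eta},\qquad
\E\sum_{n\geq1}\big(\hat P_{n+1}-\psi_n(K-\eta)\big)^+\leq\frac{\mu C}{\eta}.
$$
\end{prop}

\begin{proof}
Since $D\geq D^*$ and $R\geq K\,\E\sum_{n\geq1}P_{n+1}$, inequality \eqref{eq:key} implies
\begin{equation}\label{eq:subgradient}
D^*-D(k)\leq\mu C+\E\sum_{n\geq1}(k_n-K)\hat P_{n+1}.
\end{equation}

For the first bound, let $\Gamma_n=\{\psi_n(K+\eta)>\hat P_{n+1}\}\in\cG_n$ and $k_n=K+\eta\one_{\Gamma_n}$. Fix $c$ and omit it from the notation. We have $x_j^{K+\eta}\leq x_j^k\leq x_j^K$. Put $d_j=x_j^K-x_j^k\geq0$. If $x_j^{K+\eta}>0$, neither recursion is truncated at step $j$, so $d_j=d_{j-1}+\eta\one_{\Gamma_j}$. By induction,
$$
d_j\geq\eta\sum_{n\leq j}\one_{\Gamma_n}\one\{x_i^{K+\eta}>0\text{ for }n\leq i\leq j\}.
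$$
Multiply by $B_{j+1}$, sum over $j$, integrate over $c$ and take expectations. By \eqref{eq:cost}, we get $D^*-D(k)\geq\eta\,\E\sum_n\one_{\Gamma_n}\psi_n(K+\eta)$. Substituting this into \eqref{eq:subgradient} proves the first bound.

For the second, let $\Gamma_n=\{\hat P_{n+1}>\psi_n(K-\eta)\}$, $k_n=K-\eta\one_{\Gamma_n}$ and $d_j=x_j^k-x_j^K\geq0$. Now $d_j\leq d_{j-1}+\eta\one_{\Gamma_j}$ always holds, and $d_j=0$ whenever $x_j^{K-\eta}=0$. The same summation gives $D(k)-D^*\leq\eta\,\E\sum_n\one_{\Gamma_n}\psi_n(K-\eta)$, and \eqref{eq:subgradient} completes the proof.
\end{proof}

This gives a precise sense in which the VCG description used by \cite{aronoff2026} remains valid when users bump their fees.

\section{Scenario Analysis}\label{sec:scenario}

In this section the $B_n$ have a common law with mean $\mu$ and variance $\sigma^2$, and $B_{n+1}$ is independent of $\cG_n$. We write $\E[c]$ for the mean of $F$.

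\subsection{Steady Demand}

Let a mass $\lambda$ arrive in each of the first $H$ slots, with $F$ as in Proposition~\ref{prop:revenue} and load $\bar\rho=\lambda\mu/K<1$. This is the continuum version of the queue in \cite{seo2026}. Let $Q(\rho)$ be the long-run mean mass in the mempool when arrivals at load $\rho$ never stop, and set
$$
r^*=\frac1\lambda\left(\frac{Q(\bar\rho)}{f(0)}-\int_0^{\bar c}\varphi'(c)\,Q\big(\bar\rho\bar F(c)\big)\rd c\right).
$$
Let $g$ be the smallest possible block time. A large $g$ represents a mining gap, as in \cite{kim2026}.

\begin{prop}\label{prop:steady}
For $H>g$, every equilibrium satisfies $(D-D^*)/(\lambda H)\leq(\mu-g+g^2/H)\,\E[c]$. As $H\to\infty$, every limit point $r$ of the mean fee $R/(\lambda H)$ satisfies $|r-r^*|\leq\ell(\mu-g)\E[c]$. For fixed $F$ and a fixed block time law, uniformly over such limit points,
$$
r=\frac{\sigma^2}{2\mu f(0)(1-\bar\rho)}+O\Big(\log\frac1{1-\bar\rho}\Big)\qquad\text{as }\bar\rho\to1 .
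$$
\end{prop}

\begin{proof}
In each slot $T_n+g$, $n\geq0$, give reservations to the unreserved users with the highest costs, up to mass $K$. They are served in block $n+1$ after $B_{n+1}-g$ more slots. This extra wait is independent of who is chosen, so it costs $(\mu-g)C$ in total. Since $\lambda g<K$, the round in slot $g$ covers everyone present, at a waiting cost of at most $\lambda g^2\E[c]$. The later rounds reproduce, $g$ slots later, the priority schedule for $H-g$ slots of arrivals, which costs at most $D^*$. Lemma~\ref{lem:reserve} and $C=\lambda H\E[c]$ give the first claim.

Let $x$ be the stationary mass left after a block at load $\rho$. Let $I\in[0,K]$ be the unused space in that block, so that $\E[I]=K(1-\rho)$. The moment identity of \cite{kingman1962} for the recursion \eqref{eq:lindley} reads
$$
2K(1-\rho)\,\E[x]=\rho^2K^2\sigma^2/\mu^2+K^2(1-\rho)^2-\E[I^2],
$$
and $\E[I^2]\leq K^2(1-\rho)$. Arrivals since the last block add $\rho K\E[B_1(B_1+1)]/(2\mu^2)$ to the mean mass. Hence, uniformly in $\rho<1$,
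\begin{equation}\label{eq:Q}
\frac{Q(\rho)}{K}=\frac{\sigma^2}{2\mu^2(1-\rho)}+O(1).
\end{equation}

When arrivals never stop, the queue of users with cost above $c$ regenerates each time a block empties it. The quantity $X^*(c)$ lies between the expected total waiting in this queue up to slot $H$ and that up to the end of the cycle containing $H$. The renewal reward theorem gives $X^*(c)/H\to Q(\bar\rho\bar F(c))$. Since $X^*(c)\leq X^*(0)$, formula \eqref{eq:revenue} for $R^*$ yields $R^*/(\lambda H)\to r^*$. The second claim now follows from Proposition~\ref{prop:revenue}. The third follows from \eqref{eq:Q} and the inequality $1-\bar\rho\bar F(c)\geq1-\bar\rho+\bar\rho\,c\min f$.
\end{proof}

Seo and Kim observe numerically that more variable block times raise one-shot bids. Proposition~\ref{prop:steady} shows that near capacity the mean fee is proportional to $\sigma^2$ to leading order, in every equilibrium with bid revision. In contrast, the exact efficiency of the one-shot equilibrium is lost.

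\begin{prop}\label{prop:never}
Under steady demand with memoryless block times, $\mu\geq3$ and $H\geq K/\lambda+2$, every equilibrium has $D>D^*$.
\end{prop}

\begin{proof}
Let $t=\lfloor K/\lambda\rfloor+2$. Since $\lambda<K/3$, we have $K<\lambda(t-1)$ and $\lambda(t+1)<2K$. Take a node $u$ in slot $t$ with no earlier block. Define $c_{t-1}<c_t$ by $\lambda s\bar F(c_s)=K$ for $s=t-1,t$. Suppose that $D=D^*$. Then, up to null sets, a block at $u$ confirms exactly the costs above $c_t$, and a block at its parent confirms exactly those above $c_{t-1}$. The price $p_{t-1}$ at the parent is positive, since otherwise an excluded user would gain from a small bid.

Let $V_u(c)$ be as in the proof of Proposition~\ref{prop:revenue}. Let $V_u^+(c)$ be the same infimum restricted to plans that bid at least $p_t$ at $u$. Both functions are Lipschitz. Newcomers at $u$ with costs above $c_t$ use such plans, so $V_u^+(c_t)=V_u(c_t)$.

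Now take a typical earlier arrival with cost $c\in(c_{t-1},c_t)$. Her bid at $u$ lies in $[p_{t-1},p_t]$. She could switch to any plan that bids at least $p_t$ there, so her cost from $u$ on is at most $V_u^+(c)$. A newcomer could copy her plan, except for bidding zero at $u$ and, if slot $t$ has a block, in slot $t+1$. After such a block the mempool has mass below $K$, so the two plans have the same waiting time. The newcomer saves at least $p_{t-1}$ when both slots have blocks. Thus $V_u(c)+h^2p_{t-1}\leq V_u^+(c)$. Letting $c\uparrow c_t$ gives a contradiction.
\end{proof}

\subsection{Demand Surge}

Suppose that a mass $LK$ arrives in slot 1 and nobody arrives later, as in a token launch. Here $L\geq4$ is an integer and $F$ is any distribution on $(0,\bar c]$. Then $x_n^\kappa(c)=(LK\bar F(c)-n\kappa)^+$, and so
$$
\psi_n(\kappa)=\mu\int_0^{\bar c}\Big\lceil\big(L\bar F(c)K/\kappa-n\big)^+\Big\rceil\rd c .
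$$
Take $\eta=K/\sqrt L$, so that $|K/\kappa-1|\leq2/\sqrt L$ for $\kappa=K\pm\eta$. Since $C=LK\E[c]$, Proposition~\ref{prop:price} shows that every equilibrium satisfies
$$
\frac1L\sum_{n=1}^L\E\left|\hat P_{n+1}-\mu\int_0^{\bar c}\big(L\bar F(c)-n\big)^+\rd c\right|\leq\mu\big(4\sqrt L\,\E[c]+\bar c\big).
$$
Fees are of order $L$, so all equilibria share one fee path to leading order. For continuous and strictly increasing $F$, this path falls at the rate $\mu\bar F^{-1}(n/L)$ per block. Delay costs are thus revealed by the speed at which fees decline after a large surge.

\subsection{Bidding without Revision}

The right to revise is essential for Proposition~\ref{prop:main}. Suppose that users have the same information but must fix their bids on arrival. Let $K=1$ and let every slot have a block. Fix an integer $\gamma\geq2$ and put $L=\gamma^2$. A mass $3/2$ with cost $\gamma$ arrives in slot 1. With probability $1/\gamma$ a surge follows, and this becomes known in slot 2. The surge brings users with cost 1, a mass $3/2$ in slot 2 and a unit mass in each of the slots $3,\ldots,L+1$.

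Let a unit mass of the first users bid $\gamma+L$. Let a unit mass of the surge users in each slot $t$ bid $L+2-t$, and let all others bid zero. Zero bids are confirmed in slot $L+2$ if there is a surge and in slot 2 otherwise. A positive bid $b$ saves a surge user at most $b$ slots. For a first user, a bid $b<\gamma+L$ saves at most $b$ slots with probability $1/\gamma$, which is worth at most $b$. A higher bid saves her exactly $\gamma+L$ in expected delay cost. The prescribed positive bids break even, so this is an equilibrium.

The first users who bid zero give $D\geq\gamma^2/2$, while $D^*\leq2\gamma+2(L+1)/\gamma\leq5\gamma$. The ratio $D/D^*$ is therefore unbounded in $\gamma$. With revision, every equilibrium of the same market is efficient by Proposition~\ref{prop:main}.

\section{Conclusion}\label{sec:conclusion}

We studied the blockchain priority queue when a continuum of commonly informed users can watch the mempool and raise their bids. Irrevocable bids and unpredictable blocks together create a loss that the one-shot model does not have. In every equilibrium this loss is at most the cost of one mean block time per user, and in the worst case it comes arbitrarily close to that. The same estimate ties the path of fees to marginal congestion costs. For a fixed cost distribution with a positive Lipschitz density, it also ties mean revenue to the one-shot formula. It does not preserve the one-shot map from a user's delay cost to her fee, since fees now depend on the state of the mempool.

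Several restrictions remain. Revisions are free, and the extra block space used by Child-Pays-for-Parent is ignored. Users do not exit, and miners do not adjust their effort to fees. The result for finite markets is asymptotic and needs noisy observation. Finally, under steady demand with memoryless blocks we have bounded the long-run loss per user but have not computed it. Its dependence on the load is an open question.

\end{document}
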